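# ON THE MAXIMALITY OF NORMALIZED EQUILIBRIA IN OPTIMIZATION REFORMULATIONS OF THE GENERALIZED NASH EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly convex generalized Nash games, the Nikaido-Isoda approach gives a nonsmooth reformulation of all solutions and smooth reformulations of the normalized ones. We ask whether some class in between can be treated smoothly. We consider games with smooth payoffs and feasible sets with nonempty interior, and rules that select solutions in all such games. A rule is required to be nonempty on compact sets, local, invariant under changes of coordinates and of the common payoff unit, and compatible with playing independent games side by side. We prove that such a rule has a lower semicontinuous merit function in every game if and only if it selects only normalized equilibria for one fixed vector of positive weights. For positive definite quadratic games with linear constraints, we show that every local, product-compatible proper enlargement of the normalized equilibria forces nonoptimal stationary points. Finally, we construct a game with one smooth convex constraint whose full solution set has no continuous reformulation, even with finitely many auxiliary variables.

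**Key Words:** Generalized Nash equilibria, normalized Nash equilibria, merit functions, equilibrium refinements, stationary points, impossibility theorems.

## 1 Introduction

Fix a number $N\ge 2$ of players and an order of smoothness $m\in\{1,2,\dots,\infty\}$. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$, and we write $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. A *game* $G=(\theta,X)$ consists of payoff functions $\theta_\nu\in C^m(\mathbb R^n)$, each convex in $x^\nu$ and to be minimized, and a closed convex set $X\subseteq\mathbb R^n$ with nonempty interior. The class of all games, with arbitrary dimensions $n_\nu\geq1$, is denoted by $\mathcal G$.

Put $F_\nu:=\nabla_{x^\nu}\theta_\nu$ and $F:=(F_1,\dots,F_N)$. A point $x\in X$ is a *generalized Nash equilibrium*, or a *solution*, if no player gains by a feasible change of his own variables. By convexity, this means
$$F_\nu(x)^T(y^\nu-x^\nu)\ge0\quad\text{whenever }(y^\nu,x^{-\nu})\in X,\qquad \nu=1,\dots,N. \tag{1}$$
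We denote the solution set by $\mathrm{SOL}(G)$. For $r\in\mathbb R^N_+$, let $\mathrm{NE}_r(G)$ be the set of all $x\in X$ with
$$\sum_{\nu=1}^N r_\nu F_\nu(x)^T(y^\nu-x^\nu)\ge0\qquad\forall y\in X. \tag{2}$$
If all weights are positive, written $r>0$, these points are solutions. They are Rosen's normalized equilibria with weights $r$, see [14, 5]. For $r=\mathbf 1:=(1,\dots,1)$ we write $\mathrm{NE}(G)$ and speak simply of *normalized equilibria*.

Von Heusinger and Kanzow [9] derive three objective functions from the regularized Nikaido-Isoda function. The zeros of the first one, $V_\alpha$, on $X$ are all solutions, but $V_\alpha$ is nonsmooth. The other two, $\hat V_\alpha$ and $\hat V_{\alpha\beta}$, are continuously differentiable, and for positive definite quadratic games all their stationary points are global minimizers. However, they describe only $\mathrm{NE}(G)$.

Much subsequent work aims at the missing solutions. It is known that $V_\alpha$ can be discontinuous. Dreves and Kanzow [4] prove its continuity under a Slater-type condition and its piecewise differentiability under a constant rank condition. Harms, Kanzow and Stein [8] study its differentiability at local minimizers. Other approaches use families of variational inequalities [13], restrictions on the multipliers [6], or the concatenated KKT systems [3]. These results concern particular constructions. They leave open whether some other function could keep the good properties of $\hat V_\alpha$ and describe more equilibria.

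To make this question meaningful, one has to say what a class of equilibria is, since any single solution is the zero set of a smooth function. In Section 2 we list four properties shared by $\mathrm{SOL}$ and $\mathrm{NE}$: existence, invariance, locality, and compatibility with products. We then prove the following results.

- A rule on $\mathcal G$ with these properties has lower semicontinuous merit functions if and only if it is contained in $\mathrm{NE}_r$ for one $r>0$, the same for all games (Theorem 3.2). In particular, no proper enlargement of $\mathrm{NE}$ with these properties has a continuous reformulation. For quadratic games with linear constraints, the same holds without locality if semicontinuity is also required in the data (Theorem 3.4).
- For positive definite quadratic games with linear constraints, every local and product-compatible proper enlargement of $\mathrm{NE}$ forces nonoptimal stationary points in some game. It even forces nonglobal local minimizers if the merit function depends continuously on the right-hand side of the constraints (Theorem 4.2).
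- There is a two-player game with linear payoffs and one $C^\infty$ convex constraint satisfying Slater's condition whose solution set is not the projection of any closed subset of a Euclidean space (Theorem 5.1 and Corollary 5.2).

The merit functions in these statements need not be of Nikaido-Isoda type, nor even computable.

Normalized equilibria are studied as a refinement by Kulkarni and Shanbhag [11]. Hall, Nax and Bolognani [7] emphasize that, unlike the full solution set, they depend on a comparison of the players' payoff scales. Corollary 3.3 shows that this dependence is shared by every rule with our four properties and a continuous reformulation. Axiomatic characterizations of ordinary Nash equilibria are known, see [2] and its references. Our way of obtaining weights from additivity and separation is related to Myerson's characterization of utilitarian choice [12], and Section 4 uses the mountain pass argument of [1]. We are not aware of an earlier result that derives normalization from the existence of a merit function.

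Regarding notation, $\|\cdot\|$ is the Euclidean norm and $\mathbb B(v,\rho)$ is the closed ball with center $v$ and radius $\rho$. The class $\mathcal Q\subseteq\mathcal G$ consists of the games with polyhedral $X$ whose payoffs are polynomials of degree at most two.

## 2 Solution Rules and Degenerate Sequences

This section introduces the rules under consideration. It then shows that a rule which is not contained in any $\mathrm{NE}_r$, $r>0$, is unstable in a specific way.

The *product* of $G=(\theta,X)$ and $H=(\vartheta,Y)$ is the game $G\times H$ in which player $\nu$ chooses $(x^\nu,y^\nu)$ and pays $\theta_\nu(x)+\vartheta_\nu(y)$, subject to $(x,y)\in X\times Y$. Thus the same players take part in two unrelated games.

**Definition 2.1** A *rule* $S$ on a class of games assigns to each game $G$ of the class a set $S(G)\subseteq\mathrm{SOL}(G)$. It is *admissible* if it has the following properties.

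**(E)** *Existence.* $S(G)\neq\emptyset$ whenever $X$ is compact.

**(I)** *Invariance.* Let $L(y)=(L^1(y^1),\dots,L^N(y^N))$ with affine bijections $L^\nu$, let $\lambda>0$, and let $a_\nu$ be an affine function of $y^{-\nu}$. Then the game $G'$ with payoffs $\lambda\,\theta_\nu\circ L+a_\nu$ and feasible set $L^{-1}(X)$ satisfies $S(G')=L^{-1}(S(G))$.

**(L)** *Locality.* If the payoffs and feasible sets of $G$ and $G'$ coincide in a neighbourhood of $x$, and $x\in S(G)$, then $x\in S(G')$.

**(P)** *Products.* $S(G)\times S(H)\subseteq S(G\times H)$.

The rules $\mathrm{SOL}$ and $\mathrm{NE}_r$, $r>0$, are admissible. Indeed, (E) is the standard existence theorem for the variational inequality (2), and the other properties follow from (1), (2) and the convexity of $X$. In particular, admissibility alone does not favour normalized equilibria. We write $S\subseteq S'$ if $S(G)\subseteq S'(G)$ for all games of the class.

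We will use a special case of (I) repeatedly. For a game $G$ with $0\in X$ and for $\delta\in(0,1]$, the *magnified game* $G^\delta$ has the feasible set $\delta^{-1}X\supseteq X$ and the payoffs
$$\theta^\delta_\nu(x):=\frac{\theta_\nu(\delta x)-\theta_\nu(0)}{\delta}-\nabla_{x^{-\nu}}\theta_\nu(0)^Tx^{-\nu}. \tag{3}$$
Under (I), $0\in S(G)$ implies $0\in S(G^\delta)$. The vector $F(0)$ does not change. As $\delta\to0$, the function $\theta_\nu^\delta$ converges to $F_\nu(0)^Tx^\nu$ uniformly on bounded sets, together with each derivative of order at most $m$.

**Definition 2.2** A sequence of games $G_k=(\theta^k,X_k)$ with the same dimensions is *degenerate for $S$* if

(a) $0\in S(G_k)$ for all $k$, and the vectors $c_\nu:=\nabla_{x^\nu}\theta^k_\nu(0)$ do not depend on $k$;

(b) all $X_k$ contain a common ball $\mathbb B(v,\rho)$ with $\rho>0$;

(c) there are points $e_k\in X_k$ converging to a vector $e$ such that $e^{-\nu_0}=0$ and $c_{\nu_0}^Te^{\nu_0}<0$ for some player $\nu_0$.

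So the origin is selected in every $G_k$, whereas a profitable unilateral deviation appears in the limit.

**Proposition 2.3** *Let $S$ be a rule on $\mathcal G$ or on $\mathcal Q$ with (E), (I) and (P). Suppose there is no $r>0$ with $S\subseteq\mathrm{NE}_r$. Then $S$ has a degenerate sequence. In the case of $\mathcal Q$, it can be chosen so that all $X_k$ are described by the same number of linear inequalities.*

**Proof.** Let $\Delta:=\{r\in\mathbb R^N_+\mid \sum_\nu r_\nu=1\}$. For $x\in S(G)$, define the compact set
$$W(G,x):=\{r\in\Delta\mid x\in\mathrm{NE}_r(G)\}.$$

*Case 1: Some $W(G,x)$ is empty.* By (I), we may assume $x=0$. Let $J$ be the game with scalar variables $b_\nu$, payoffs $b_\nu$ and feasible set $[0,1]^N$. Its only solution is $0$, so $0\in S(J)$ by (E). By (P), the origin is selected in $G'=(\theta',X'):=G\times J$. The players' own gradients at the origin of $G'$ are $c_\nu=(F_\nu(0),1)\ne0$.

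We claim that the subspace
$$K:=\{y\mid c_\nu^Ty^\nu=0\ \text{ for all }\nu\}$$
meets the interior of $X'$. Otherwise, the separation theorem gives a nonzero linear functional that vanishes on $K$ and is nonnegative on $X'$. It has the form $\sum_\nu r_\nu c_\nu^Ty^\nu$ with $r\neq0$, so
$$\sum_{\nu=1}^N r_\nu\big(F_\nu(0)^Tx^\nu+b_\nu\big)\ge0\qquad\forall x\in X,\ b\in[0,1]^N.$$
Taking $x=0$ gives $r\ge0$. Taking $b=0$ then shows that a positive multiple of $r$ belongs to $W(G,0)$, a contradiction.

Hence there are $v\in K$ and $\rho>0$ with $\mathbb B(v,\rho)\subseteq X'$. Let $P_\nu$ be the orthogonal projector onto the line spanned by $c_\nu$. For $\varepsilon\in(0,1]$, let $M_\varepsilon$ be the block diagonal matrix with blocks $I-(1-\varepsilon)P_\nu$, and put
$$G_\varepsilon:=\big(\varepsilon^{-1}\theta'\circ M_\varepsilon,\ M_\varepsilon^{-1}X'\big).$$
Then $0\in S(G_\varepsilon)$ by (I), and the players' own gradients at $0$ are still the vectors $c_\nu$. Since $M_\varepsilon v=v$ and $\|M_\varepsilon\|\le1$, the ball $\mathbb B(v,\rho)$ is feasible for $G_\varepsilon$. Finally, let $e:=(-c_1,0,\dots,0)$ and $s_\varepsilon:=\varepsilon\|e\|/\rho$. As soon as $s_\varepsilon\le1$, we have
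$$M_\varepsilon(e+s_\varepsilon v)=s_\varepsilon\Big(v+\rho\frac{e}{\|e\|}\Big)\in X',$$
because $X'$ is convex and contains $0$. Thus the points $e+s_\varepsilon v$ are feasible for $G_\varepsilon$ and tend to $e$. Letting $\varepsilon\to0$ gives a degenerate sequence.

*Case 2: All sets $W(G,x)$ are nonempty.* If $x\in S(G)$ and $y\in S(H)$, then $(x,y)\in S(G\times H)$ by (P), and (2) gives
$$W\big(G\times H,(x,y)\big)=W(G,x)\cap W(H,y).$$
So these sets have the finite intersection property. Since $\Delta$ is compact, they have a common element $r$, that is, $S\subseteq\mathrm{NE}_r$. By hypothesis, $r$ has a zero component. To fix the notation, let $r_1=0<r_2$.

For $0<\varepsilon\le1/3$, consider the game $G_\varepsilon$ with scalar variables and
$$\theta_1=-x_1,\qquad \theta_\nu=x_\nu\quad(\nu\ge2),\qquad X_\varepsilon=\{x\in[0,1]^N\mid \varepsilon x_1\le x_2\}.$$
By (E), there is an $x\in S(G_\varepsilon)$. Since $x$ is a solution, $x_\nu=0$ for $\nu\ge3$. Inequality (2) with $y=0$ gives $x_2=0$, and feasibility gives $x_1=0$. Hence $0\in S(G_\varepsilon)$. Every $X_\varepsilon$ contains $\mathbb B(\frac12\mathbf 1,\frac14)$ and the point $(1,\varepsilon,0,\dots,0)$, which tends to $e=(1,0,\dots,0)$. Again we obtain a degenerate sequence.

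The last assertion is clear from the two constructions. □

## 3 Continuous Reformulations

We now determine which admissible rules can be described by a continuous optimization problem. We call $f:X\to[0,\infty)$ a *merit function for $S$ on $G$* if
$$S(G)\subseteq\{x\in X\mid f(x)=0\}\subseteq\mathrm{SOL}(G). \tag{4}$$
Thus $f$ must recognize the selected solutions and reject all non-solutions. It may treat the remaining solutions arbitrarily, and the functions chosen for different games need not be related.

A degenerate sequence involves infinitely many games, so it does not yet restrict such functions. The following construction places the whole sequence inside one game.

**Proposition 3.1** *Let $S$ be an admissible rule on $\mathcal G$ that has a degenerate sequence. Then there is a game $\hat G\in\mathcal G$ with compact feasible set such that the closure of $S(\hat G)$ is not contained in $\mathrm{SOL}(\hat G)$.*

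**Proof.** We use the notation of Definition 2.2, with indices $k\ge2$.

*Step 1: Preparations.* The function $\gamma(t):=\exp(-1/t)$, with $\gamma(0):=0$, is strictly convex on $[0,\frac14]$. Its tangent at $t_k:=2^{-k}$ is
$$\ell_k(t)=\exp(-2^k)\,(4^kt-2^k+1),$$
and has slope in $(0,1)$. By strict convexity and this formula, the numbers
$$g_k:=-\ell_k(0),\qquad g_{jk}:=\gamma(t_j)-\ell_k(t_j)\quad(j\ne k)$$
lie in $(0,1)$. For fixed $j$, we have $g_{jk}\to\gamma(t_j)>0$ as $k\to\infty$. Therefore $\eta_j:=\inf_{k\ne j}g_{jk}>0$.

After passing to a subsequence of the games and renumbering, we may assume $\|e-e_k\|\le\rho g_k$. Then
$$e+g_kv=e_k+g_k\Big(v+\frac{e-e_k}{g_k}\Big)\in X_k+X_k=2X_k. \tag{5}$$

Let $Z$ be the game with scalar variables $w_\nu$, payoffs $w_\nu^2$ and feasible set $\mathbb R^N$. Its restriction to $[-1,1]^N$ has $0$ as its only solution, so $0\in S(Z)$ by (E) and (L). Put $H_k:=(G_k\times Z)^{\delta_k}$, where $\delta_k\in(0,\frac12]$ is chosen in Step 3. Then $0\in S(H_k)$ by (P) and (I). The feasible set of $H_k$ is $Y_k\times\mathbb R^N$, where $Y_k:=\delta_k^{-1}X_k\supseteq2X_k\supseteq X_k$. Its payoffs have the form
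$$\vartheta^k_\nu(x,w)=c_\nu^Tx^\nu+R^k_\nu(x,w),$$
where, for fixed $k$, the remainder $R_\nu^k$ tends to zero as $\delta_k\to0$ in the sense stated after (3).

*Step 2: The feasible set.* In $\hat G$, player $\nu$ chooses $(x^\nu,w_\nu)$. We write $p=(x,w)$. Let $L_k$ be the affine bijection given player by player by
$$(x^\nu,w_\nu)\mapsto\big(x^\nu-\ell_k(w_\nu)v^\nu,\ w_\nu-t_k\big),$$
and let $\Lambda_k(p)$ be the $x$-part of $L_k(p)$. Each $\Lambda_k$ is Lipschitz continuous with constant $1+\|v\|$. For the points
$$p_j:=\big(\gamma(t_j)v,\ t_j\mathbf 1\big),\qquad \bar p:=(e,0),$$
we have $p_j\to0$ and
$$L_j(p_j)=0,\quad \Lambda_k(p_j)=g_{jk}v\ \ (k\ne j),\quad \Lambda_k(0)=g_kv,\quad \Lambda_k(\bar p)=e+g_kv. \tag{6}$$
Choose a closed ball $D$ whose interior contains $0$, $\bar p$ and all $p_j$, and define
$$\hat X:=D\cap\bigcap_{k\ge2}\Lambda_k^{-1}(Y_k).$$
This set is compact and convex. By (5) and (6), it contains $0$, $\bar p$ and all $p_j$.

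If $\|p-p_j\|\le\rho\eta_j/(1+\|v\|)$, then
$$\Lambda_k(p)\in\mathbb B(g_{jk}v,\,g_{jk}\rho)=g_{jk}\,\mathbb B(v,\rho)\subseteq Y_k\qquad\forall k\ne j.$$
Hence $\hat X$ coincides near $p_j$ with $L_j^{-1}(Y_j\times\mathbb R^N)$. In particular, $\hat X$ has nonempty interior.

*Step 3: The payoffs.* Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $1$ and has support in $(\frac34,\frac54)$. The functions $\chi_k(t):=\chi(2^kt)$ have disjoint supports. For each player $\nu$, fix a rival $\mu=\mu(\nu)\ne\nu$ and define
$$\hat\theta_\nu(p):=c_\nu^Tx^\nu+\sum_{k\ge2}\chi_k(w_\mu)\Big[\vartheta^k_\nu\big(L_k(p)\big)-c_\nu^Tx^\nu\Big]. \tag{7}$$
When the rivals' variables are fixed, the factors $\chi_k(w_\mu)$ are constants, and at most one of them is nonzero. So $\hat\theta_\nu$ is a convex combination of two functions that are convex in $(x^\nu,w_\nu)$. This is the reason for cutting off in a rival's variable.

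To verify smoothness, write the $k$th term of the series as
$$-\chi_k(w_\mu)\,\ell_k(w_\nu)\,c_\nu^Tv^\nu+\chi_k(w_\mu)\,R^k_\nu\big(L_k(p)\big).$$
On any bounded set, the derivatives of order $i\geq 0$ of the first summand are $O\big(2^{ik}4^k\exp(-2^k)\big)$, which is summable in $k$. Since $\chi_k$ and $L_k$ do not depend on $\delta_k$, we can choose $\delta_k$ so small that, for every $\nu$, the second summand and its derivatives of order at most $\min\{k,m\}$ are bounded by $2^{-k}$ on $\mathbb B(0,k)$. Then (7) converges locally uniformly together with each derivative of order at most $m$. Thus $\hat G:=(\hat\theta,\hat X)$ belongs to $\mathcal G$.

*Step 4: Conclusion.* Near $p_j$, the game $\hat G$ has the payoffs $\vartheta^j_\nu\circ L_j$ and the feasible set $L_j^{-1}(Y_j\times\mathbb R^N)$. Since $L_j(p_j)=0\in S(H_j)$, properties (I) and (L) give $p_j\in S(\hat G)$.

The feasible points $0$ and $\bar p$ differ only in the variables of player $\nu_0$. The series in (7) vanishes at both, so
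$$\hat\theta_{\nu_0}(\bar p)=c_{\nu_0}^Te^{\nu_0}<0=\hat\theta_{\nu_0}(0).$$
Hence $0=\lim_j p_j$ is not a solution. □

We can now state the main result.

**Theorem 3.2** *For an admissible rule $S$ on $\mathcal G$, the following statements are equivalent:*

*(a) There is a vector $r>0$ with $S(G)\subseteq\mathrm{NE}_r(G)$ for all $G\in\mathcal G$.*

*(b) $S$ has a continuously differentiable merit function on every game.*

*(c) $S$ has a lower semicontinuous merit function on every game with compact feasible set.*

**Proof.** Assume (a). For $\alpha>0$, consider the function $\hat V_\alpha$ of [9] for the payoffs $r_\nu\theta_\nu$, namely
$$\hat V^r_\alpha(x):=\max_{y\in X}\Big\{\sum_{\nu=1}^N r_\nu\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2\Big\}. \tag{8}$$
By [9, Theorems 3.3 and 3.5], it is continuously differentiable and nonnegative on $X$, and its zero set in $X$ is $\mathrm{NE}_r(G)$. This proves (b), and (b) clearly implies (c).

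Assume (c). The zero set of a nonnegative lower semicontinuous function is closed. By (4), the closure of $S(G)$ is therefore contained in $\mathrm{SOL}(G)$ whenever $X$ is compact. By Proposition 3.1, $S$ has no degenerate sequence. Now (a) follows from Proposition 2.3. □

Consequently, if an admissible rule has continuous merit functions at all, then (8) already provides them. The first statement below says that the class treated in [9, Sections 3 and 4] is maximal.

**Corollary 3.3** *Let $S$ be an admissible rule on $\mathcal G$ satisfying the conditions of Theorem 3.2, with weights $r$.*

*(a) If $\mathrm{NE}\subseteq S$, then $S=\mathrm{NE}$.*

*(b) If $(r_1F_1,\dots,r_NF_N)$ is strictly monotone on $X$, then $S(G)=\mathrm{NE}_r(G)$.*

*(c) $S$ is not invariant under multiplication of the payoffs by player-dependent positive factors.*

**Proof.** (a) Consider the game with scalar variables, payoffs $x_\nu$ and $X=\{x\mid\mathbf 1^Tx\ge0\}$. The origin is a normalized equilibrium, and it belongs to $\mathrm{NE}_r$ only if $r$ is a multiple of $\mathbf 1$. Hence $S\subseteq \mathrm{NE}_r=\mathrm{NE}$.

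(b) Let $x\in\mathrm{NE}_r(G)$, and let $G'$ be the restriction of $G$ to $X\cap\mathbb B(x,1)$. Strict monotonicity gives $\mathrm{NE}_r(G')=\{x\}$. So $x\in S(G')$ by (E), and $x\in S(G)$ by (L).

(c) Such an invariance would give $S\subseteq\mathrm{NE}_{r'}$ for all $r'>0$. Take the payoffs $-x_\nu$ on $\{x\ge0\mid\mathbf 1^Tx\le1\}$. If $r'_\nu$ is the unique largest weight, then $\mathrm{NE}_{r'}$ consists of the $\nu$th unit vector. So $S$ would be empty for this game, contrary to (E). □

The set $\hat X$ in Proposition 3.1 is defined by infinitely many constraints. Within the class $\mathcal Q$, we obtain the same conclusion if the merit function is also semicontinuous in the data. By *data* we mean a triple $d=(\theta,B,b)$ consisting of the coefficients of the payoffs and a system $Bx\le b$ that describes $X$ and has a strictly feasible point. For a fixed *format*, that is, fixed dimensions and a fixed number of rows, the data form a subset of a Euclidean space.

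**Theorem 3.4** *Let $S$ be a rule on $\mathcal Q$ with (E), (I) and (P). The following statements are equivalent:*

*(a) $S\subseteq\mathrm{NE}_r$ for some $r>0$.*

*(b) For each format, there is a lower semicontinuous function $f$ on $\{(d,x)\mid Bx\le b\}$ such that every $f(d,\cdot)$ is a merit function for $S$ on the game with data $d$.*

**Proof.** Assume (a). The maximum in (8) equals the supremum over all strictly feasible $y$. Each such $y$ remains feasible for nearby data, and the expression in braces is continuous in $(d,x)$. So (8) is lower semicontinuous in $(d,x)$, which gives (b).

Now assume that (b) holds and (a) fails. Take a degenerate sequence of fixed format from Proposition 2.3. Magnification preserves the conditions of Definition 2.2, so we may assume that the coefficients of $\theta^k_\nu$ converge to those of $c_\nu^Tx^\nu$. Replace any row $0\le0$ by $0\le 1$, and scale all rows $(B_i,b_i)$ to unit length. Along a subsequence, the resulting triples $d_k$ converge to some $d$.

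The inequalities $B_iv+\rho\|B_i\|\le b_i$ hold for each $d_k$, and hence for $d$. Since $(B_i,b_i)\neq0$, the point $v$ is strictly feasible for all these systems, so all these triples are data. From $f(d_k,0)=0$ we get $f(d,0)=0$. Therefore $0$ solves the limit game. But $e$ is feasible for this game and is a profitable deviation of player $\nu_0$, a contradiction. □

**Remark 3.5** Neither (P) nor (I) can be omitted from Theorem 3.2.

For nonproportional $r,r'>0$, the rule $\mathrm{NE}_r\cup\mathrm{NE}_{r'}$ satisfies (E), (I) and (L), and has the smooth merit function $\hat V^r_\alpha\hat V^{r'}_\alpha$. The games with payoffs $x_\nu$ on the half-spaces $r^Tx\ge0$ and $(r')^Tx\ge0$ show that it violates statement (a) of the theorem.

Next, select $x\in X$ if, for each $\nu$, the normal cone of $X$ at $x$ contains a vector $u$ with $u^\nu=-F_\nu(x)$ and $\|u\|\le2\|F(x)\|$. This rule contains $\mathrm{NE}$ and satisfies (E), (L) and (P). It selects closed sets, so distance functions give statement (c). It is strictly larger than $\mathrm{NE}$, since it selects the origin for the payoffs $x_\nu$ on the half-space $2x_1+x_2+\dots+x_N\ge0$. By the proof of Corollary 3.3 (a), it is contained in no $\mathrm{NE}_r$ with $r>0$.

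## 4 Reformulations without Nonoptimal Stationary Points

The obstruction of Section 3 can be avoided by imposing constraint qualifications on the individual players, as in [4]. Here we give a second obstruction, which occurs for linear constraints with a fixed matrix and does not use (I).

Let $\mathcal Q_+\subseteq\mathcal Q$ consist of the games whose payoffs are, up to linear terms,
$$\theta_\nu(x)=\sum_{\mu=1}^N(x^\nu)^TA_{\nu\mu}x^\mu,$$
where the blocks $A_{\nu\nu}$ are symmetric and $A=(A_{\nu\mu})$ is positive definite, though not necessarily symmetric. This class is closed under products. For its games, all stationary points of $\hat V_\alpha$ on $X$ and of $\hat V_{\alpha\beta}$ on $\mathbb R^n$ are global minimizers [9, Proposition 3.8, Theorems 3.7 and 4.6].

We first show that any non-normalized point can be cut off from the normalized equilibrium by adding unrelated variables and constraints that are inactive at that point.

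**Proposition 4.1** *Let $G=(\theta,X)\in\mathcal Q_+$ and $\bar x\in X\setminus\mathrm{NE}(G)$, and put $p:=(\bar x,0)\in\mathbb R^n\times\mathbb R^N$. There exist a game $Z\in\mathcal Q_+$ with feasible set $\mathbb R^N$ and $0\in\mathrm{NE}(Z)$, a number $s>0$, an affine function $\tau$ with $\tau(p)=0$, and polytopes*
$$X_a=\{y\mid By\le b+ab'\},\qquad a\in[0,s],$$
*with a common interior point $z$ satisfying $\tau(z)=s$, such that the games $G_a\in\mathcal Q_+$ with the payoffs of $G\times Z$ and feasible sets $X_a$ have the following properties:*

*(a) $X_0$ coincides with $X\times\mathbb R^N$ near $p$.*

*(b) No $G_a$ has a solution with $\tau=s$, and $G_s$ has no solution with $\tau\le s$.*

*(c) Every normalized equilibrium of $G_0$ satisfies $\tau>s$.*

**Proof.** *Step 1: The payoffs.* Since $\bar x\notin\mathrm{NE}(G)$ and the interior of $X$ is dense in $X$, there is a vector $d$ with $\bar x+d\in\operatorname{int}X$ and $F(\bar x)^Td<0$. Choose $s\in(0,\frac12]$ such that
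$$\varphi(t):=F(\bar x+td)^Td+2Nt<0\qquad\forall t\in[0,s].$$
Put
$$\xi_\nu:=F_\nu(\bar x+sd)^Td^\nu+2s,\qquad C_{\nu\mu}:=\frac{\xi_\mu-\xi_\nu}{Ns}.$$
Let $Z$ have scalar variables $w_\nu$ and payoffs $w_\nu^2+\sum_\mu C_{\nu\mu}w_\nu w_\mu$. Since $C$ is skew-symmetric, $Z\in\mathcal Q_+$. Clearly $0\in\mathrm{NE}(Z)$.

Let $\hat F$ be the map $F$ of $G\times Z$, so that $\hat F(x,w)=(F(x),2w+Cw)$. With $D:=(d,\mathbf 1)$ and $z:=p+sD$, we obtain
$$\hat F(p+tD)^TD=\varphi(t),\qquad \hat F_\nu(z)^TD^\nu=\xi_\nu+s\sum_\mu C_{\nu\mu}=\frac{\varphi(s)}N<0. \tag{9}$$
Thus, at $z$, every player prefers his part of the direction $D$. Since $z$ is an interior point of $X\times\mathbb R^N$, there are an open ball $U\subseteq X\times\mathbb R^N$ around $z$ and a number $\sigma>0$ with
$$-\hat F_\nu(y)^TD^\nu\ge\sigma\|\hat F_\nu(y)\|>0\qquad\forall y\in U,\ \nu=1,\dots,N. \tag{10}$$

*Step 2: The constraints.* Choose $\eta>0$ with $2N\eta(\sigma+\|D\|)<\sigma$, and a polytope $K$ with
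$$\mathbb B(0,1-\eta^2/2)\subseteq K\subseteq\mathbb B(0,1).$$
For a small $\varepsilon\in(0,s)$, define
$$T_a:=\{p+tD+\varepsilon q\mid t\in[a,2s],\ q\in K\},\qquad X_a:=(X\times\mathbb R^N)\cap T_a,$$
and let $\tau(y):=D^T(y-p)/\|D\|^2$.

The normal fan of a Minkowski sum of polytopes is the common refinement of their normal fans. Hence the facet normals of $T_a$ do not depend on $a\in[0,s]$. The support function of $T_a$ in any fixed direction is affine in $a$. So $X_a$ has the stated form. The point $z$ is interior to each $X_a$, and $p$ is interior to $T_0$, which proves (a). Since $\|D\|\ge1$, every representation $y=p+tD+\varepsilon q$ with $q\in K$ satisfies
$$|\tau(y)-t|\le\varepsilon. \tag{11}$$

*Step 3: Proof of (b).* By (11), each feasible point considered in (b) has a representation with $t\in[a,2s]$ and $|t-s|\le\varepsilon$. For small $\varepsilon$, independently of $a$, all these points lie in $U$.

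Suppose such a point $y$ solves $G_a$. Near $y$, the feasible set is the polyhedron $T_a$. By the KKT conditions of player $\nu$, the normal cone of $T_a$ at $y$ contains a vector with $\nu$th block $-\hat F_\nu(y)\neq0$. Scale it to a unit vector $u_{(\nu)}$. Then (10) gives
$$(u_{(\nu)}^\nu)^TD^\nu\ge\sigma\|u_{(\nu)}^\nu\|. \tag{12}$$

Let $u$ be any outer unit normal of $T_a$ at $y=p+tD+\varepsilon q$. Since $t<2s$, we have $u^TD\le0$. Moreover, $q$ maximizes $u^Tq$ over $K$. Therefore $u^Tq\ge1-\eta^2/2$, and so $\|u-q\|\le\eta$. Thus any two such normals differ by at most $2\eta$. Taking $u:=u_{(1)}$ and using (12), we obtain the contradiction
$$0\ge u^TD\ge\sum_{\nu=1}^N\Big[\sigma\|u^\nu\|-2\eta\big(\sigma+\|D\|\big)\Big]\ge\sigma-2N\eta\big(\sigma+\|D\|\big)>0.$$

*Step 4: Proof of (c).* The point $y':=p+2sD$ belongs to $X_0$ because $2s\le1$. By (9), the continuous function $y\mapsto\hat F(y)^T(y'-y)$ takes the negative values $(2s-t)\varphi(t)$ on the segment $\{p+tD\mid 0\le t\le s\}$. By (11), every $y\in X_0$ with $\tau(y)\le s$ lies within distance $\varepsilon(1+\|D\|)$ of this segment. For small $\varepsilon$, all these points therefore violate (2) with $r=\mathbf 1$. □

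**Theorem 4.2** *Let $S$ be a rule on $\mathcal Q_+$ with (L) and (P) such that $\mathrm{NE}\subseteq S$ and $S\ne\mathrm{NE}$. Then there are games $G_a\in\mathcal Q_+$, $a\in[0,s]$, with common payoffs and compact feasible sets $X_a=\{y\mid By\le b+ab'\}$, for which the following statements hold.*

*(a) Let $Y$ be either $X_0$ or the whole space. Let $f$ be continuously differentiable, nonnegative on $Y$, with compact level sets in $Y$, and suppose*
$$S(G_0)\subseteq\{y\in Y\mid f(y)=0\}\subseteq\mathrm{SOL}(G_0).$$
*Then the problem of minimizing $f$ over $Y$ has a stationary point that is not a global minimizer.*

*(b) Let $f_a$ be merit functions for $S$ on $G_a$ such that $(a,y)\mapsto f_a(y)$ is continuous. Then some $f_a$ has a local minimizer on $X_a$ that is not a global minimizer.*

**Proof.** Choose $G$ and $\bar x\in S(G)\setminus\mathrm{NE}(G)$, and apply Proposition 4.1. By (P), (L) and statement (a) of that proposition, $p\in S(G_0)$. Each $G_a$ has a normalized equilibrium, so all functions under consideration have minimal value zero.

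(a) Let $\hat y\in\mathrm{NE}(G_0)$. Let $\zeta$ be the infimum, over all continuous paths in $Y$ from $p$ to $\hat y$, of the maximum of $f$ along the path. Since $\tau(p)=0$ and $\tau(\hat y)>s$, every path meets the set $\{y\in Y\mid\tau(y)=s\}$. On this set $f$ has no zero and hence a positive minimum. Therefore $\zeta>0$.

Let $h(y):=\Pi_Y(y-\nabla f(y))-y$, where $\Pi_Y$ is the projection onto $Y$. On $Y$, the map $h$ is continuous, vanishes exactly at the stationary points, and satisfies $\nabla f(y)^Th(y)\le-\|h(y)\|^2$.

Suppose every stationary point is a zero of $f$, and let $\Gamma:=\{y\in Y\mid f(y)\le\zeta+1\}$. By compactness, there is a $\kappa\in(0,1]$ with $\|h(y)\|^2\ge\kappa$ for all $y\in\Gamma$ with $f(y)\ge\zeta/2$. Since $\nabla f$ is uniformly continuous on compact sets, a sufficiently small $\lambda\in(0,1]$ satisfies, for all $y\in\Gamma$,
$$f\big(y+\lambda h(y)\big)\le\begin{cases}f(y)-\lambda\kappa/2,&\text{if }f(y)\ge\zeta/2,\\ 3\zeta/4,&\text{otherwise.}\end{cases}$$
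The continuous map $y\mapsto y+\lambda h(y)$ sends $Y$ into $Y$ and fixes $p$ and $\hat y$. It transforms a path with maximum below $\zeta+\lambda\kappa/2$ into one with maximum below $\zeta$, a contradiction.

(b) By compactness and Proposition 4.1 (b),
$$\zeta_0:=\min\{f_a(y)\mid a\in[0,s],\ y\in X_a,\ \tau(y)=s\}>0.$$
The polytopes $\{y\in X_a\mid\tau(y)\le s\}$ contain $z$, and only their right-hand sides vary. By Hoffman's error bound [10], they depend continuously on $a$ in the Hausdorff metric. Hence
$$\omega(a):=\min\{f_a(y)\mid y\in X_a,\ \tau(y)\le s\}$$
is continuous. We have $\omega(0)=f_0(p)=0$, and $\omega(s)>0$ by Proposition 4.1 (b). Choose $a$ with $0<\omega(a)<\zeta_0$. A point attaining $\omega(a)$ satisfies $\tau<s$, so it is a local minimizer of $f_a$ on $X_a$ with positive value. □

**Remark 4.3** The theorem applies to $S=\mathrm{SOL}$. Indeed, for the payoffs $x_\nu^2-2x_\nu$ on $\{x\mid\mathbf 1^Tx\le1\}$, the point $(1,0,\dots,0)$ is a non-normalized solution. For this rule, the points found in Theorem 4.2 are not equilibria. Statement (b) covers the function $V_\alpha$ of [9], which is continuous in $(a,y)$ by Hoffman's bound applied to the players' feasible sets. It also shows that no other complete merit function with this continuity avoids such local minimizers.

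## 5 Reformulations with Auxiliary Variables

So far, the objective function depended on the strategies only. We finally ask whether additional variables, such as multipliers, can restore a complete reformulation.

A *lifted reformulation* of $G$ is the problem of minimizing a lower semicontinuous function over a closed subset of $\mathbb R^n\times\mathbb R^l$, for some finite $l$, such that the set of global minimizers projects onto $\mathrm{SOL}(G)$. The set of minimizers is closed. So the existence of a lifted reformulation forces $\mathrm{SOL}(G)$ to be a countable union of compact sets.

Recall that a $G_\delta$ set is a countable intersection of open sets. The construction below starts from the classical observation that the height of a convex body over a disc can jump along the boundary circle. Its payoffs are those of [9, Example 2.4].

**Theorem 5.1** *(a) For every game, $\mathrm{SOL}(G)$ is a $G_\delta$ set.*

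*(b) Let $E$ be any $G_\delta$ subset of the unit circle $\mathbb S\subseteq\mathbb R^2$. There is a convex $C^\infty$ function $g$ on $\mathbb R\times\mathbb R^2$, with $g(0)<0$ and with $X:=\{(t,z)\mid g(t,z)\le0\}$ compact, such that the two-player game with variables $x^1=t$, $x^2=z$ and payoffs $\theta_1=-t$, $\theta_2=0$ satisfies*
$$\mathrm{SOL}(G)\cap(\{0\}\times\mathbb S)=\{0\}\times E.$$

**Proof.** (a) Fix $\nu$ and $k\geq1$. Consider the points $x\in X$ at which player $\nu$ can gain at least $1/k$ by a feasible deviation $y^\nu$ with $\|y^\nu\|\le k$. By compactness, they form a closed set. The union of these countably many sets is $X\setminus\mathrm{SOL}(G)$. Since $X$ is closed, the claim follows.

(b) Write $\mathbb S\setminus E=\bigcup_{j\ge1}K_j$ with compact, possibly empty, sets $K_j$. Let $\mathbb D$ be the closed unit disc, and let $C$ be the convex hull of the compact set
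$$\big([-1,0]\times\mathbb D\big)\cup\bigcup_{j\ge1}\big(\{1/j\}\times K_j\big).$$
Then $C$ is compact. Each $z\in\mathbb S$ is an extreme point of $\mathbb D$, so
$$\{t\mid(t,z)\in C\}=[-1,\bar t(z)],\qquad \bar t(z):=\max\big(\{0\}\cup\{1/j\mid z\in K_j\}\big). \tag{13}$$

Write $C$ as the intersection of countably many supporting half-spaces $a_i^Tx\le b_i$ with $\|a_i\|=1$. The numbers $b_i$ are bounded. Take a convex $C^\infty$ function $\phi$ on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$, and put
$$\psi(x):=\sum_{i\ge1}2^{-i}\phi(a_i^Tx-b_i),\qquad g(t,z):=\|z\|^2-1+\psi(t,z).$$
The series converges locally uniformly with all derivatives. So $\psi$ is convex, nonnegative and of class $C^\infty$, with zero set $C$. Since $C$ is bounded, all level sets of $\psi$ are bounded. Hence $X\subseteq\{\psi\le1\}$ is compact. Also, $g(0)=-1$.

For $z\in\mathbb S$, we have $(t,z)\in X$ if and only if $(t,z)\in C$. Player 2 is always at an optimum. By (13), the point $(0,z)$ is therefore a solution exactly when $\bar t(z)=0$, that is, when $z\in E$. □

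**Corollary 5.2** *There is a two-player game in $\mathbb R^3$ with linear payoffs and a compact feasible set, given by one convex $C^\infty$ constraint satisfying Slater's condition, that has no lifted reformulation.*

**Proof.** Apply Theorem 5.1 (b) with $E$ the complement in $\mathbb S$ of a countable dense set. If $\mathrm{SOL}(G)$ were a countable union of compact sets, the same would hold for $E$. Every compact subset of $E$ is nowhere dense in $\mathbb S$. So $\mathbb S$ would be a countable union of nowhere dense sets, contradicting Baire's theorem. □

## 6 Final Remarks

Among admissible rules on $\mathcal G$, the restriction to normalized equilibria in the smooth reformulations of [9] is forced by lower semicontinuity alone, up to the choice of one weight vector. For positive definite quadratic games, the stationary point property likewise excludes every local, product-compatible proper enlargement.

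These are statements about whole classes of games. They do not exclude a good reformulation of an individual game, continuous complete reformulations under player-wise constraint qualifications, or lifted reformulations of those solutions that satisfy the KKT conditions. The proofs in Sections 2–4 use feasible sets with nonempty interior, and they add variables to the given game. It remains open to classify the rules with continuous merit functions when the players' dimensions are bounded, or when property (P) is dropped.
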